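# Arbitrarily many global minima for weighted perturbations of integral functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri gave conditions under which adding a term $\int_\Omega\alpha\,\psi(u)\,dx$ to an integral functional on $W^{1,p}(\Omega)$ produces two global minima, for some $\alpha$ in any prescribed dense convex set. For coercive functionals, we replace two by an arbitrary integer in two situations. In the first, $p\le n$, the integrand behaves like $|\nabla u|^p$ for large gradients, $\psi$ is continuous, strictly monotone and not affine, and $\limsup_{|\xi|\to\infty}|\psi(\xi)|/|\xi|^p$ is $0$ or $+\infty$. No non-convexity of the integrand is needed there. In the second, $n\ge2$, $p\ne2$, $\psi$ is linear, and the functional is the $p$-Dirichlet integral plus a non-convex superlinear potential. Examples show that the restrictions $p\le n$ and $p\ne2$ cannot be removed.

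**Keywords:** global minimum; multiplicity; integral functional; minimax theorem; capacity; Neumann problem.

**Mathematics Subject Classification (2020):** 49J35; 49J45; 35J92.

## 1. Statement of the results

Let $\Omega\subset\mathbf R^n$ be a smooth bounded domain, let $p>1$, and let $\|\cdot\|$ be the usual norm of $W^{1,p}(\Omega)$. Throughout, $\varphi:\Omega\times\mathbf R\times\mathbf R^n\to\mathbf R$ is a normal integrand, convex in its last variable, and $\psi:\mathbf R\to\mathbf R$ is continuous and strictly monotone. We always assume that, for some $c,d>0$,
$$\varphi(x,\xi,\eta)\ge c|\eta|^p-d,\qquad \lim_{|\xi|\to\infty}\frac{\inf_{x,\eta}\varphi(x,\xi,\eta)}{|\psi(\xi)|+1}=+\infty .\tag{1.1}$$
For $\alpha\in L^\infty(\Omega)$, put
$$J(u)=\int_\Omega\varphi(x,u,\nabla u)\,dx,\qquad J_\alpha(u)=J(u)+\int_\Omega\alpha\,\psi(u)\,dx,$$
with $J_\alpha(u)=+\infty$ if $J(u)=+\infty$. Let $\mathcal Y$ be the family of convex, weakly-star dense subsets of $L^\infty(\Omega)$. It contains $C_0^\infty(\Omega)$ and all norm dense convex sets.

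Our starting point is Theorem 1.2 of Ricceri [6]. There, $\psi$ has subcritical growth, the function $\xi\mapsto\int_\Omega\varphi(x,\xi,0)dx$ is finite and not quasi-convex, and $V$ is a sequentially weakly closed set containing the constants. The conclusion is that every norm dense convex set, as well as $C^\infty_0(\Omega)$, contains some $\alpha$ for which $J_\alpha|_V$ has two global minima.

That theorem rests on the minimax theorem of [5]. It was extended to bounded nonlocal perturbations in [7, Theorem 5]. Related criteria are in [8] and [9], the latter allowing weakly-star dense sets, and dense convex sets of parameters already occur in Tsar'kov [11]. All these results give two minima. We obtain any finite number.

**THEOREM 1.1.** – *Let $1<p\le n$. Assume that:*

*$(a)$ as $|\eta|\to\infty$, the quotient $\varphi(x,\xi,\eta)/|\eta|^p$ converges, uniformly on compact subsets of $\Omega\times\mathbf R$, to a bounded continuous function $a(x,\xi)$;*

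*$(b)$ for some $x_0\in\Omega$, $\psi$ is not an affine function of $B(\xi)=\int_0^\xi a(x_0,t)^{1/p}dt$;*

*$(c)$ $\limsup_{|\xi|\to\infty}|\psi(\xi)|/|\xi|^p$ is either $0$ or $+\infty$.*

*Let $V\subseteq W^{1,p}(\Omega)$ be sequentially weakly closed, with $V+W_0^{1,p}(\Omega)\subseteq V$ and $\inf_VJ<+\infty$.*

*Then, for every $k\in\mathbf N$ and every $Y\in\mathcal Y$, there is $\alpha\in Y$ such that $J_\alpha|_V$ has at least $k$ global minima.*

If $a$ does not depend on $\xi$, condition $(b)$ just says that $\psi$ is not affine. The functional $J$ may be strictly convex. For instance, the theorem applies to $\int_\Omega(|\nabla u|^2+u^2+\alpha\arctan u)\,dx$ whenever $n\ge2$.

The second result concerns linear $\psi$.

**THEOREM 1.2.** – *Let $n\ge2$ and $p\neq2$. Let $\beta\in L^\infty(\Omega)$ with $\inf\beta>0$, and let $F:\mathbf R\to\mathbf R$ be continuous and not convex, with $F(\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$. Let $V\subseteq W^{1,p}(\Omega)$ be sequentially weakly closed and contain $\mathbf R+W_0^{1,p}(\Omega)$.*

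*Then, for every $k\in\mathbf N$ and every $Y\in\mathcal Y$, there is $\alpha\in Y$ such that the functional*
$$u\mapsto\int_\Omega\Big(\frac1p|\nabla u|^p+\beta F(u)+\alpha u\Big)dx$$
*has at least $k$ global minima in $V$.*

Quasilinear double-well energies are known to admit continua of critical points (see Takáč [10]). Theorem 1.2 concerns global minima, and needs only one failure of convexity of $F$.

We ask more of $\varphi$ and $V$ than [6] does, and some additional hypotheses are unavoidable. Theorem 1.1 fails for every $p>n$ (Remark 3.1). For $p=2$ and linear $\psi$, the number two in [6] can be optimal even when $V$ is the whole space (Remark 4.1). We do not know whether $(c)$ can be dropped.

## 2. Tools for the proofs

Known results are labelled by letters.

**THEOREM 2.A** ([3], Theorem 4.6.8; [6], Proposition 2.1). – *The integral functional of a normal integrand which is bounded below and convex in $\eta$ is sequentially weakly lower semicontinuous in $W^{1,p}(\Omega)$. Under (1.1), $J(u)\to+\infty$ as $\|u\|\to\infty$.*

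**THEOREM 2.B** (Lebesgue; see [4], Chapter IV). – *If a $k$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point belongs to $k+1$ of them.*

In this section $V$ is sequentially weakly closed, the set $X=\{u\in V:J(u)<+\infty\}$ is non-empty, and $Y\in\mathcal Y$. By (1.1), for every $\delta>0$ there is $C_\delta$ such that
$$|\psi(\xi)|\le\delta(\varphi(x,\xi,\eta)+d)+C_\delta.\tag{2.1}$$
Hence $J_\alpha\ge J/2-C$, uniformly for $\alpha$ in bounded sets.

An *$m$-mixture* is a family $\mu=(s_j,w_j)_{j=1}^m$ with $w_j\in X$, $s_j\ge0$ and $\sum s_j=1$. We set $\psi(\mu)=\sum s_j\psi(w_j)\in L^1(\Omega)$ and $J(\mu)=\sum s_jJ(w_j)$, and we extend other functionals to mixtures in the same way.

**PROPOSITION 2.1.** – *Let $\mu_l$ be $m$-mixtures with $J(\mu_l)$ bounded. Then there is an $m$-mixture $\mu$ such that, along a subsequence, the weights of $\mu_l$ converge to those of $\mu$, $\psi(\mu_l)\to\psi(\mu)$ in $L^1(\Omega)$, and $J(\mu)\le\liminf J(\mu_l)$.*

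PROOF. We may assume $s_j^l\to s_j$. Since $J$ is bounded below, each sequence $s_j^lJ(w_j^l)$ is bounded.

If $s_j>0$, by Theorem 2.A we may assume that $w_j^l$ converges weakly and a.e. to some $w_j\in X$, with $J(w_j)\le\liminf J(w_j^l)$. By (2.1), the functions $\psi(w_j^l)$ are uniformly integrable, so they converge to $\psi(w_j)$ in $L^1$.

If $s_j=0$, then (2.1) gives $s_j^l\psi(w_j^l)\to0$ in $L^1$. Also $\liminf s_j^lJ(w_j^l)\ge0$, so any $w_j\in X$ will do. △

The case $m=1$ of this proof shows that the set $M(\alpha)$ of global minima of $J_\alpha|_V$ is non-empty. It also shows that, if $\alpha_l\to\alpha$ in $L^\infty$ and $w_l\in M(\alpha_l)$, then a subsequence converges weakly to some $w\in M(\alpha)$, with $\psi(w_l)\to\psi(w)$ in $L^1$.

For $m=1$, assertion $(i)$ below is essentially the minimax theorem of [5] in our setting. We prove it by combining Danskin's differentiation argument with Carathéodory's theorem.

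**PROPOSITION 2.2.** – *Assume that the cardinality of $M(\alpha)$ is bounded for $\alpha\in Y$. Then there are $m\in\mathbf N$ and $\alpha_0\in Y$, with $M(\alpha_0)=\{u_1,\dots,u_r\}$, such that the functional $E=J_{\alpha_0}-\min_VJ_{\alpha_0}$ has the following properties.*

*$(i)$ For every mixture $\nu$, of any length, there is an $m$-mixture $\mu$ with $\psi(\mu)=\psi(\nu)$ and $E(\mu)\le E(\nu)$.*

*$(ii)$ For every $\varepsilon\in(0,1)$, there are $\sigma>0$ and a mixture $\nu_0=(t_i,u_i)_{i=1}^r$, with $t_1>1-\varepsilon$, such that every $m$-mixture $\mu=(s_j,w_j)$ with*
$$E(\mu)\le\sigma,\qquad\|\psi(\mu)-\psi(\nu_0)\|_{L^1}\le\sigma$$
*satisfies $\min_js_j\ge\sigma$ and $\max_js_j>1-\varepsilon$.*

*$(iii)$ If $w_h\in X$, $E(w_h)\le1$, and $D_h\subseteq\Omega$ are measurable with $|D_h|\to0$, then*
$$\int_{D_h}\varphi(x,w_h,\nabla w_h)\,dx\le E(w_h)+o(1).$$

PROOF. Let $m-1$ be the largest dimension of the polytopes $\operatorname{conv}\{\psi(u):u\in M(\alpha)\}$, $\alpha\in Y$. Let it be attained at $\alpha_0$, call the corresponding polytope $\mathcal P$, and number the minima so that $\psi(u_1)$ is a vertex. The functions $\psi(u_i)$ are distinct.

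$(i)$ Put $v=\psi(\nu)$ and $f(\alpha)=\min_VJ_\alpha-\int\alpha v$. Then $f$ is upper semicontinuous and $f\le J(\nu)$. Let $Y'$ be the convex hull of a finite subset of $Y$, and let $\bar\alpha$ maximize $f$ on $Y'$.

For $\alpha\in Y'$ and $\lambda\in(0,1)$, put $\alpha_\lambda=\bar\alpha+\lambda(\alpha-\bar\alpha)$ and take $w_\lambda\in M(\alpha_\lambda)$. Then
$$f(\bar\alpha)\ge f(\alpha_\lambda)\ge f(\bar\alpha)+\lambda\int(\alpha-\bar\alpha)(\psi(w_\lambda)-v).$$
Letting $\lambda\to0$, we find $w\in M(\bar\alpha)$ with $\int(\alpha-\bar\alpha)(\psi(w)-v)\le0$.

By von Neumann's minimax theorem, a single mixture $\mu$ of elements of $M(\bar\alpha)$ satisfies $\int(\alpha-\bar\alpha)(\psi(\mu)-v)\le0$ for all $\alpha\in Y'$. By Carathéodory's theorem, we can take $\mu$ to be an $m$-mixture. Thus
$$J(\mu)+\int\alpha(\psi(\mu)-v)\le f(\bar\alpha)\le J(\nu)\qquad(\alpha\in Y').\tag{2.2}$$

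For each integer $l$, the open sets $\{g:\int\alpha g>l\}$, $\alpha\in Y$, cover the separable metric space $L^1(\Omega)\setminus\{0\}$. So there is a sequence $(\alpha_l)_{l\ge1}$ in $Y$ with $\sup_l\int\alpha_lg=+\infty$ for every $g\ne0$.

Apply (2.2) with $Y'=\operatorname{conv}\{\alpha_1,\dots,\alpha_l\}$. The choice $\alpha=\alpha_1$ shows that $J$ is bounded on the resulting mixtures. Proposition 2.1 then gives an $m$-mixture $\mu$ with $J(\mu)+\int\alpha_l(\psi(\mu)-v)\le J(\nu)$ for all $l$. Hence $\psi(\mu)=v$ and $J(\mu)\le J(\nu)$, which proves $(i)$.

$(ii)$ Choose $v_0\in\mathcal P$ outside the affine hull of every set of fewer than $m$ of the points $\psi(u_i)$. Such points $v_0$ are dense in $\mathcal P$. So we can take $v_0$ close enough to the vertex $\psi(u_1)$ that every convex representation $v_0=\sum t_i\psi(u_i)$ has $t_1>1-\varepsilon$. Let $\nu_0$ be given by one such representation.

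An $m$-mixture with $E(\mu)=0$ and $\psi(\mu)=v_0$ must consist of $m$ distinct elements of $M(\alpha_0)$, all with positive weight. One of them is $u_1$, with weight greater than $1-\varepsilon$. If $(ii)$ failed for $\sigma=1,\frac12,\frac13,\dots$, Proposition 2.1 would give a mixture contradicting this description.

$(iii)$ Arguing along subsequences, we may assume that $\sum|D_h|<\infty$, $w_h\rightharpoonup w\in X$, and $\psi(w_h)\to\psi(w)$ in $L^1$. Apply Theorem 2.A to $\varphi+d\ge0$ multiplied by the indicator function of $\Omega\setminus\bigcup_{h\ge l}D_h$, and then let $l\to\infty$. We get
$$\liminf_h\int_{\Omega\setminus D_h}\varphi(x,w_h,\nabla w_h)\,dx\ge J(w).$$
Therefore $\liminf_h\big(E(w_h)-\int_{D_h}\varphi(x,w_h,\nabla w_h)dx\big)\ge E(w)\ge0$. △

The next tool serves for Theorem 1.2. A *$\delta$-minimum* of a functional is a point where its value exceeds the infimum by at most $\delta$.

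**PROPOSITION 2.3.** – *In the setting of Theorem 1.2, let $J(u)=\int_\Omega(\frac1p|\nabla u|^p+\beta F(u))dx$. Let $I_1,\dots,I_k\subset\Omega$ be balls, let $S,\delta>0$, and let $s\mapsto\Lambda_s$ be continuous from $[-S,S]^k$ to $W^{1,p}(\Omega)^*$. Assume that, for all $s$ and $j$, every $\delta$-minimum $u$ of $(J+\Lambda_s)|_V$ satisfies*
$$\int_{I_j}u\ne0,\qquad\text{and}\qquad s_j\int_{I_j}u>0\ \text{ if }|s_j|=S.\tag{2.3}$$
*Then $M(\alpha)$ has at least $k+1$ elements for some $\alpha\in Y$.*

PROOF. Since $\|u\|\le C(\|\nabla u\|_{L^p}+\|u\|_{L^1})$, we have $J(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$. So the global minima of all the functionals $(J+\Lambda)|_V$ with $\|\Lambda\|\le1+\max_s\|\Lambda_s\|$ exist and have norm at most some $\rho>0$.

We have $\sup_{\alpha\in Y}\int\alpha u=+\infty$ for $u\neq0$. By reflexivity and the Hahn–Banach theorem, $Y$ is therefore norm dense in $W^{1,p}(\Omega)^*$. A partition of unity gives a continuous map $s\mapsto\alpha_s$ into the convex hull of a finite subset of $Y$, with $\|\alpha_s-\Lambda_s\|\le\min\{1,\delta/(2\rho)\}$ in the dual norm. Every $u\in M(\alpha_s)$ is then a $\delta$-minimum of $(J+\Lambda_s)|_V$.

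For $e\in\{-1,1\}^k$, let $C_e$ be the set of those $s$ for which some $u\in M(\alpha_s)$ satisfies $e_j\int_{I_j}u\ge0$ for all $j$. These sets are closed and cover the cube. By (2.3), none meets two opposite faces, and different $e$ correspond to different $u$. Theorem 2.B concludes the proof. △

## 3. Proof and sharpness of Theorem 1.1

Suppose that the conclusion is false, and adopt the notation of Proposition 2.2. We shall split $u_1$ into two functions on a very small set, in a way that no $m$-mixture can match.

Put $A=\sup a$, and note that $a\ge c$. By $(a)$, (1.1) and convexity in $\eta$, for every $\delta>0$ and for $(x,\xi)$ in a given compact set we have
$$(1-\delta)a(x,\xi)|\eta|^p-C\le\varphi(x,\xi,\eta)\le(1+\delta)a(x,\xi)|\eta|^p+C.\tag{3.1}$$

We first reduce the problem to one dimension. The device of many small balls with fixed total capacity comes from homogenization (see Cioranescu and Murat [2]).

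Divide a closed cube $Q\subset\Omega$ into $h^n$ equal cubes, and consider their inscribed balls, of radius $R_h$. With $\omega$ the area of the unit sphere, set
$$\vartheta_h(\varrho)=(\omega h^n)^{-\frac1{p-1}}\int_\varrho^{R_h}t^{-\frac{n-1}{p-1}}dt .$$
Since $p\le n$, this function maps $(0,R_h]$ onto $[0,\infty)$. Put $\tau_h(x)=\vartheta_h(|x-\bar x|)$ in the ball with centre $\bar x$, and $\tau_h=0$ outside the balls. For fixed $\delta\in(0,1)$ we have $\vartheta_h(\delta R_h)=O(h^{-p/(p-1)})$. Hence the sets $D_h=\{\tau_h>1\}$ satisfy $|D_h|\to0$.

A *ray* is a pair $\gamma=(\bar x,e)$ formed by a centre and a unit vector. We give the set of rays the uniform probability, with expectation $\mathbb E$, and write $g^\gamma(t)=g(\bar x+\vartheta_h^{-1}(t)e)$. Since $\omega h^n\varrho^{n-1}|\vartheta_h'(\varrho)|^{p-1}=1$, polar coordinates give
$$\int_{D_h}g\,|\nabla\tau_h|^pdx=\mathbb E\int_1^\infty g^\gamma\,dt\qquad(g\ge0).\tag{3.2}$$
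If $w\in W^{1,p}(\Omega)$, then $w^\gamma$ has a locally absolutely continuous representative for a.e. $\gamma$, and $|(w^\gamma)'|\le(|\nabla w|/|\nabla\tau_h|)^\gamma$. So, for every Borel function $\ell\ge0$,
$$\mathbb E\int_1^\infty\ell(w^\gamma)|(w^\gamma)'|^pdt\le\int_{D_h}\ell(w)|\nabla w|^pdx.\tag{3.3}$$
In the same way, $\mathbb E\int_0^1|(w^\gamma)'|^pdt\le\|w\|^p$. By the trace inequality, the mean of $|w|^p$ on the boundary of each ball is at most $CR_h^{-n}\int(|w|^p+R_h^p|\nabla w|^p)$, the integral being over that ball. Since $hR_h$ is constant, it follows that
$$\mathbb E|w^\gamma(1)|^p\le C_Q\|w\|^p,\tag{3.4}$$
with $C_Q$ independent of $h$.

Put $\bar a(\xi)=\max_{x\in Q}a(x,\xi)$. A *profile* is a continuous, piecewise $C^1$ function $P:[0,2]\to\mathbf R$ with $P(0)=0$.

**PROPOSITION 3.1.** – *Fix $Q$, $\kappa\in(0,1)$, and a Borel function $\ell\ge c$ such that $\varphi(x,\xi,\eta)-\ell(\xi)|\eta|^p$ is bounded below on $Q\times\mathbf R\times\mathbf R^n$. Then there is $L>1$ with the following property.*

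*Let $\varepsilon\in(0,1)$, and let $\sigma$ and $t_1$ be given by Proposition 2.2$(ii)$. Let $P_1,P_2$ be profiles, let $\theta_1,\theta_2>0$ have sum $1$, and put*
$$\mathcal E=\sum_{i=1}^2\theta_i\Big(A\int_0^1(L+1+|P_i'|)^pdy+\int_1^2\bar a(P_i)|P_i'|^pdy\Big).$$
*Then there are numbers $s_1,\dots,s_m\ge\sigma$, with sum $1$ and $s_1>1-\varepsilon$, and absolutely continuous functions $W_j:[0,2]\to\mathbf R$, such that*
$$\sum_js_j\int_0^2\ell(W_j)|W_j'|^pdy\le(1+\kappa)\mathcal E,\tag{3.5}$$
$$\sum_js_j\max|W_j|^p\le4^p(L^p+\mathcal E/c),\tag{3.6}$$
$$\Big|\sum_js_j\psi(W_j)-t_1\sum_i\theta_i\psi(P_i)\Big|\le\varepsilon\max_{[-L,L]}|\psi|\quad\text{on }[1,2].\tag{3.7}$$

PROOF. Let $\rho=\sup\{\|w\|:w\in X,\ E(w)\le1\}$, which is finite. Choose $L>1$ so that
$$(m+r)C_Q\rho^p(L-1)^{-p}<\frac{\kappa}{1+\kappa}.\tag{3.8}$$
Given the remaining data, choose $T>0$ with $T^{1-p}\mathcal E<\sigma$. All limits in this proof are taken as $h\to\infty$.

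Let $\chi(\xi)=\min\{1,(L+1-|\xi|)^+\}$, and set
$$y_h=(\tau_h-1)^+/T,\qquad z_h=\min\{y_h,2\chi(u_1)\},\qquad\pi_{i,h}=(1-z_h)^+u_1+P_i(z_h).$$
Outside the set $Z_h=\{z_h>0\}\subseteq D_h$ we have $\pi_{i,h}=u_1$. On $Z_h$ we have $|u_1|\le L+1$, and $\pi_{i,h}$ is bounded there independently of $h$. Since $\min\{y_h,2\}$ is Lipschitz, $\pi_{i,h}-u_1\in W_0^{1,p}(\Omega)$, and so $\pi_{i,h}\in V$.

At a.e. point of $Z_h$, either $z_h=y_h<2$ and $\nabla z_h=\nabla\tau_h/T$, or $|\nabla z_h|\le2|\nabla u_1|$. Therefore
$$a(x,\pi_{i,h})^{1/p}|\nabla\pi_{i,h}|\le T^{-1}g_i(y_h)|\nabla\tau_h|+C|\nabla u_1|\quad\text{a.e. on }Z_h.$$
Here $g_i$ equals $A^{1/p}(L+1+|P_i'|)$ on $[0,1]$, equals $\bar a(P_i)^{1/p}|P_i'|$ on $(1,2)$, and vanishes elsewhere. Using (3.1), (3.2), $E(u_1)=0$ and $|Z_h|\to0$, we obtain
$$E(\pi_{i,h})\le T^{1-p}\int_0^2g_i^p\,dy+o(1),\qquad\psi(\pi_{i,h})\to\psi(u_1)\ \text{ in }L^1.$$

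In $\nu_0$, replace $(t_1,u_1)$ by the two pairs $(t_1\theta_i,\pi_{i,h})$, and call the result $\nu_h$. By Proposition 2.2$(i)$, there is an $m$-mixture $\mu_h=(s_j,w_j)$, whose entries depend on $h$, with
$$\psi(\mu_h)=\psi(\nu_h),\qquad E(\mu_h)\le T^{1-p}\mathcal E+o(1).$$
For large $h$, Proposition 2.2$(ii)$ gives $s_j\ge\sigma$ and, after renumbering, $s_1>1-\varepsilon$. In particular $E(w_j)\le1$. By Proposition 2.2$(iii)$ and (3.3),
$$\mathbb E\sum_js_j\int_1^\infty\ell(w_j^\gamma)|(w_j^\gamma)'|^pdt\le T^{1-p}\mathcal E+o(1).$$

We now select a ray.

- By Markov's inequality, the sum under the expectation is at most $(1+\kappa)T^{1-p}\mathcal E$ with probability at least $\kappa/(1+\kappa)-o(1)$.
- By (3.4), the probability that one of the numbers $|w_j^\gamma(1)|$, $|u_i^\gamma(1)|$ exceeds $L-1$ is at most the left side of (3.8).
- By (3.3) and $|D_h|\to0$, the probability that some $u_i^\gamma$ has oscillation greater than $1$ on $[1,1+2T]$ tends to $0$.

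So, for large $h$, there is a ray on which the first bound holds, $|w_j^\gamma(1)|\le L$ for all $j$, and $|u_i^\gamma|\le L$ on $[1,1+2T]$ for all $i$. We may also require that $\psi(\mu_h)=\psi(\nu_h)$ a.e. along it.

Put $W_j(y)=w_j^\gamma(1+Ty)$. Then (3.5) holds, and (3.6) follows from $|W_j(0)|\le L$, $\ell\ge c$ and Hölder's inequality. For $y\in[1,2]$ we have $z_h^\gamma(1+Ty)=y$, so $\pi_{i,h}^\gamma(1+Ty)=P_i(y)$. Since $\sum_{i\ge2}t_i<\varepsilon$, inequality (3.7) holds a.e., and hence everywhere by continuity. △

PROOF OF THEOREM 1.1. *First case: the upper limit in $(c)$ is $+\infty$.* Take any $Q$, $\ell=c$ and $\kappa=\varepsilon=1/2$. For $|\xi|>1$, take $P_1(y)=\xi\min\{y,1\}$, $P_2=0$ and $\theta_1=|\xi|^{-p}$. Then $\mathcal E\le2A(L+2)^p$. By (3.6) and $s_j\ge\sigma$, the functions $W_j$ are bounded independently of $\xi$. By (3.7), so is $\psi(\xi)/|\xi|^p$, a contradiction.

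*Second case: the upper limit is $0$.* The function $B$ is a $C^1$ diffeomorphism of $\mathbf R$, and $\psi\circ B^{-1}$ is continuous and not affine. So there are $\xi_1\neq\xi_2$ and $\xi_*$ with
$$\psi(\xi_*)=\tfrac12(\psi(\xi_1)+\psi(\xi_2)),\qquad q:=B(\xi_*)-\tfrac12(B(\xi_1)+B(\xi_2))\ne0.$$
As $|t|\to\infty$,
$$|B(\xi_*)-t|^p-\tfrac12\sum_{i=1}^2|B(\xi_i)-t|^p=-pq|t|^{p-2}t+O(|t|^{p-2}).$$
Hence there is $\xi_0\in\mathbf R$ such that
$$\Delta_*:=|B(\xi_*)-B(\xi_0)|^p>\Delta:=\tfrac12\sum_{i=1}^2|B(\xi_i)-B(\xi_0)|^p>0.$$
Fix $\kappa\in(0,1)$ with
$$(1-\kappa)^2\Delta_*>(1+\kappa)(1+2\kappa)\Delta.\tag{3.9}$$

Let $K$ be a compact interval containing $\xi_0,\xi_1,\xi_2$, and hence $\xi_*$. Take $Q$ centred at $x_0$ and so small that $|a(x,\xi)/a(x_0,\xi)-1|\le\kappa$ on $Q\times K$. Let $\ell=\max\{c,(1-\kappa)^2a(x_0,\cdot)\}$ on $K$, and $\ell=c$ elsewhere. By (1.1) and (3.1), Proposition 3.1 applies and provides $L$.

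Let $\theta_1=\theta_2=1/2$ and $\lambda\in(0,1)$. Define $P_i(y)=y\xi_0$ on $[0,1]$ and $P_i=\xi_i$ on $[1+\lambda,2]$, with $B\circ P_i$ affine on $[1,1+\lambda]$. Fix $\lambda$ so small that
$$\mathcal E\le A(L+1+|\xi_0|)^p+(1+\kappa)\lambda^{1-p}\Delta\le(1+2\kappa)\lambda^{1-p}\Delta.$$

Now let $\varepsilon\to0$, keeping the profiles fixed. For every $\delta>0$ we have $|\psi(\xi)|\le\delta|\xi|^p+C_\delta$. So (3.6) gives
$$\sum_{j\ge2}s_j\max|\psi(W_j)|\le4^p\delta(L^p+\mathcal E/c)+\varepsilon C_\delta,$$
and the left side tends to $0$. Since $s_1,t_1\to1$, inequality (3.7) and the strict monotonicity of $\psi$ give
$$W_1(1)\to\xi_0,\qquad W_1(1+\lambda)\to\xi_*.$$

Let $\Pi$ be the projection of $\mathbf R$ onto $K$. Then $\ell(W_1)|W_1'|^p\ge(1-\kappa)^2|(B\circ\Pi\circ W_1)'|^p$ a.e. By Hölder's inequality,
$$\liminf_{\varepsilon\to0}\,s_1\int_1^{1+\lambda}\ell(W_1)|W_1'|^pdy\ge(1-\kappa)^2\lambda^{1-p}\Delta_*.$$
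Together with (3.5), this contradicts (3.9). △

**REMARK 3.1.** – Theorem 1.1 is false for every $p>n$. Take $V=W^{1,p}(\Omega)$, $1<q<p$, $\psi(\xi)=|\xi|^{q-1}\xi$ and $\varphi=|\eta|^p+\varepsilon|\xi|^p$. Conditions $(a)$–$(c)$ hold. We show that, for small $\varepsilon>0$, every $J_\alpha$ has at most two global minima.

Suppose that $\|\nabla u\|_{L^p}=1$ and that $u$ vanishes somewhere in $\overline\Omega$. By Morrey's inequality, $|u|\le C$. For $T>C^q$, put $u_\pm=\psi^{-1}(\psi(u)\pm T)$. Then
$$|\nabla u_\pm|\le C^{q-1}(T-C^q)^{1/q-1}|\nabla u|,\qquad|u_\pm|\le(T+C^q)^{1/q}.$$
Taking $T$ large and then $\varepsilon$ small, independently of $u$, we get $J(u_\pm)<1\le J(u)$, while $\psi(u_+)+\psi(u_-)=2\psi(u)$. By homogeneity, no non-zero function vanishing somewhere in $\overline\Omega$ minimizes any $J_\alpha$.

Since $q<p$, the zero function is a minimum only when $\alpha=0$, and then it is the only one. Finally, on functions of a fixed strict sign, $J_\alpha$ is strictly convex in the variable $v=|u|^q$. Indeed, $v^{p/q}$ is strictly convex and $(v,\zeta)\mapsto|\zeta|^pv^{-p(q-1)/q}$ is convex; this is the known "hidden convexity" (see [1]). So there is at most one minimum of each sign.

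## 4. Proof of Theorem 1.2 and an application

Let $\beta_0>0$ and $\beta_1$ be lower and upper bounds for $\beta$. We may translate the variable of $F$ and subtract an affine function from $F$, since these operations only translate $V$ and $Y$.

We shall verify the hypothesis of Proposition 2.3. Put
$$\mathcal D(\eta,\zeta)=\tfrac1p|\eta|^p-\tfrac1p|\zeta|^p-|\zeta|^{p-2}\zeta\cdot(\eta-\zeta).$$
We use the standard estimate
$$C_p^{-1}\mathcal D(\eta,\zeta)\le(|\zeta|+|\eta-\zeta|)^{p-2}|\eta-\zeta|^2\le C_p\mathcal D(\eta,\zeta).\tag{4.1}$$
For fixed $v$, the functional $u\mapsto\int\mathcal D(\nabla u,\nabla v)$ differs from $\frac1p\int|\nabla u|^p$ by a continuous affine functional.

Given a closed set $Z\supseteq\partial\Omega$ and $N\in\mathbf N$, put
$$\omega_N(x)=N\operatorname{dist}\big(\operatorname{dist}(x,Z),N^{-2}\mathbf Z\big).$$
Then $0\le\omega_N\le1/N$, $\omega_N=0$ on $Z$, and $|\nabla\omega_N|=N$ a.e. outside $Z$. By (4.1), for large $N$, deviating from $\omega_N$ outside $Z$ costs little when $p<2$ and much when $p>2$.

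**The case $p<2$.** Subtract from $F$ a supporting line of its convex envelope, at a point where the envelope is smaller than $F$. After a translation,
$$F\ge0,\qquad F(0)>0,\qquad F(\xi_-)=F(\xi_+)=0\quad\text{for some }\xi_-<0<\xi_+.$$
The continuous function $g(t)=\min_\xi(F(\xi)-t\xi)$ vanishes at $0$ and is negative elsewhere.

Take disjoint closed balls $I_1,\dots,I_k\subset\Omega$, and let $Z=\partial\Omega\cup\bigcup I_j$ and $S=1$. Set
$$H_{s,N}(u)=\int_\Omega\mathcal D(\nabla u,\nabla\omega_N)+\int_{\Omega\setminus Z}\beta F(u)+\sum_j\int_{I_j}\beta\big(F(u)-s_ju-g(s_j)\big).$$
Up to a constant, this functional has the form $J+\Lambda_s$. All the integrands are non-negative.

We claim that $\inf_VH_{s,N}\to0$ as $N\to\infty$, uniformly in $s$. Let $\xi_j$ minimize $F(\xi)-s_j\xi$; these numbers are bounded uniformly in $s$. Take $\zeta_j\in C_0^\infty(\Omega)$ with disjoint supports, $0\le\zeta_j\le1$, $\zeta_j=1$ on $I_j$, and $|\operatorname{supp}\zeta_j\setminus I_j|<\varepsilon$. By (4.1), the function $\xi_-+\sum(\xi_j-\xi_-)\zeta_j+\omega_N\in V$ has energy at most $C_\varepsilon N^{p-2}+C\varepsilon+o(1)$. This proves the claim.

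Suppose that, for every $N$, the hypothesis of Proposition 2.3 fails with $\delta=1/N$. Along a subsequence, we obtain $s^N\to s$ and $u_N$ with $H_{s^N,N}(u_N)\to0$, violating (2.3) for a fixed $j$.

On $I_j$ we have $\nabla u_N\to0$ in $L^p$, and $u_N$ is bounded in $L^1$. So a subsequence converges in $L^p(I_j)$ to a constant $\xi$. By Fatou's lemma, $F(\xi)-s_j\xi=g(s_j)$. Hence $\xi\ne0$, and $s_j\xi>0$ if $s_j\ne0$. So $u_N$ satisfies (2.3) for large $N$, a contradiction.

**The case $p>2$.** For small $\kappa>0$, the function $F(\xi)+\kappa\xi^2$ is not convex. After subtraction of a suitable chord, it has a local maximum. We may therefore assume that, for some $\varrho>0$,
$$F(0)=0,\qquad F(\xi)\le-\kappa\xi^2\quad\text{for }|\xi|\le\varrho.$$
Put $f=-\min F>0$ and $C_0=1+10f\beta_1|\Omega|$. Choose $S>1$ such that
$$\tfrac12\beta_0|\Omega|(F(\xi)+f)\le C_0\quad\Longrightarrow\quad|\xi|\le S-1.\tag{4.2}$$
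Take disjoint closed balls $\overline B(x_j,3r)\subset\Omega$, $j=1,\dots,k$. Choose $r$ so that their total measure is at most $|\Omega|/2$ and at most $(\beta_1\max_{[-S,S]}|F|)^{-1}$. For $\varepsilon\in(0,r)$, put
$$I_j=B(x_j,r),\qquad B_j=B(x_j,r+\varepsilon),\qquad A_j=B_j\setminus\overline{I_j}.$$

*Step 1: a non-convex problem in $B_j$.* For $\gamma\in\mathbf R$, let
$$\Phi_j(\gamma)=\min\Big\{\int_{B_j}\big(\tfrac1p|\nabla u|^p+\beta F(u)\big):u\in W_0^{1,p}(B_j),\ u=\gamma\text{ on }I_j\Big\}.$$
By the direct method, the minimum exists and $\Phi_j$ is lower semicontinuous.

Let $K$ be the corresponding minimum for $\gamma=1$ with the term $\beta F$ omitted. It is attained by a function with values in $[0,1]$. Moreover $K\le|A_j|\varepsilon^{-p}/p$, and $K\to\infty$ as $\varepsilon\to0$. With $M=f\beta_1|B_j|$, we have
$$\Phi_j(\gamma)\ge K|\gamma|^p-M\quad(\gamma\in\mathbf R),\qquad\Phi_j(\gamma)\le K|\gamma|^p+\beta_0|I_j|F(\gamma)\quad(|\gamma|\le\varrho).\tag{4.3}$$

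Integration along radii gives $\int_{A_j}|u|^p\le2^{n-1}\varepsilon^p\int_{A_j}|\nabla u|^p$ for $u\in W_0^{1,p}(A_j)$. Hence
$$\Phi_j(0)\ge|A_j|\min_{\xi\in\mathbf R}\Big(\frac{2^{1-n}}{p\,\varepsilon^p}|\xi|^p-\beta_1\max\{-F(\xi),0\}\Big).$$
Since $p>2$, this minimum is negative. Let it be attained at $\xi_\varepsilon$, and put $q=-F(\xi_\varepsilon)\in(0,f]$. Then $|\xi_\varepsilon|^p\le2^{n-1}p\beta_1q\varepsilon^p$, so $\xi_\varepsilon\to0$. Also $\Phi_j(0)\ge-\beta_1|A_j|q$. By (4.3), for small $\varepsilon$,
$$\Phi_j(\xi_\varepsilon)+\Phi_j(-\xi_\varepsilon)-2\Phi_j(0)\le\big((2^n+2)\beta_1|A_j|-\beta_0|I_j|\big)q<0.$$
Fix $\varepsilon$ so small that this holds and that $t=(M/K)^{1/p}$ satisfies $t\le\varrho$ and $C_0t<M$.

Let $-\lambda_j$ be a subgradient at $0$ of the convex envelope $\Phi_j^{**}$. The function $\Phi_j(\gamma)+\lambda_j\gamma$ has minimum value $\Phi_j^{**}(0)\in[-M,\Phi_j(0))$. Since $\Phi_j$ is lower semicontinuous and superlinear, $0$ lies in the convex hull of the set of minimum points. Thus *this minimum is attained at a positive point and at a negative point, but not at $0$*.

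Testing with $\gamma=\pm t$ gives $|\lambda_j|t\le2M$. Since $x^p-2x\ge x-9$ for $x\ge0$, we get
$$K|\gamma|^p+\lambda_j\gamma\ge M(|\gamma|/t-9)\qquad(\gamma\in\mathbf R).\tag{4.4}$$

*Step 2: a limit problem.* Take $\zeta_j\in C_0^\infty(B(x_j,3r))$ with $0\le\zeta_j\le1$ and $\zeta_j=1$ on $B(x_j,2r)$. For $s\in[-S,S]^k$, put $z_s=\sum s_j\zeta_j$ and
$$X_s=\{u\in W^{1,p}(\Omega):\nabla u=\nabla z_s\text{ a.e. outside }\textstyle\bigcup A_j\}.$$
Let $L_j(u)$ be the mean of $u$ on $I_j$ minus its mean on $\partial B_j$.

As $n\ge2$, the set $\Omega\setminus\bigcup\overline{B_j}$ is connected. So each $u\in X_s$ equals $b+z_s$ there, for some constant $b$, and equals $b+s_j+L_j(u)$ on $I_j$. In particular $X_s\subseteq\mathbf R+W_0^{1,p}(\Omega)$. Define
$$H_s(u)=\sum_j\Big(\frac1p\int_{A_j}|\nabla u|^p+\lambda_jL_j(u)\Big)+\int_\Omega\beta F(u).$$

By the direct method, $H_s$ has a global minimum in $X_s$. It also has a bounded one. To see this, truncate from above at a large level $l$ with $F(l)=\min_{[l,\infty)}F$, and likewise from below.

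We claim that every global minimum $u$ of $H_s|_{X_s}$ satisfies (2.3). We have $H_s(u)\le H_s(z_s)\le1$. Also, $u=b$ on at least half of $\Omega$, and $kM\le f\beta_1|\Omega|$. So (4.4) yields
$$\tfrac12\beta_0|\Omega|(F(b)+f)+\frac Mt\sum_j|L_j(u)|\le C_0.$$
Thus $|b|\le S-1$ by (4.2), and $|L_j(u)|<1$. This proves the second part of (2.3).

Suppose now that $u=0$ on $I_j$. For functions $w$ constant on $I_j$, put
$$G(w)=\int_{B_j}\big(\tfrac1p|\nabla w|^p+\beta F(w)\big)+\lambda_j\,w|_{I_j}.$$
Then $u$ minimizes $G$ among such functions with boundary value $b+s_j$. Assume $b+s_j\ge0$. By Step 1, $G$ has a minimum $w$, among the functions with boundary value $0$, such that $w|_{I_j}>0$ and $G(w)<\Phi_j(0)$.

The function $\min\{u,w\}$ vanishes on $I_j$ and on $\partial B_j$, so $G(\min\{u,w\})\ge\Phi_j(0)>G(w)$. On the other hand,
$$G(\min\{u,w\})+G(\max\{u,w\})=G(u)+G(w).$$
Hence $G(\max\{u,w\})<G(u)$. This is impossible, because $\max\{u,w\}$ has the same boundary value as $u$. If $b+s_j<0$, use a minimum $w$ with $w|_{I_j}<0$ and exchange $\min$ and $\max$. The claim follows.

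*Step 3: passage to the limit.* Take $Z=\partial\Omega\cup\bigcup\overline{A_j}$, and set
$$H_{s,N}(u)=\int_\Omega\mathcal D(\nabla u,\nabla z_s+\nabla\omega_N)+\sum_j\lambda_jL_j(u)+\int_\Omega\beta F(u).$$
Up to a constant, this is $J+\Lambda_s$, with $\Lambda_s$ continuous in $s$. On each $A_j$, the first integrand equals $\frac1p|\nabla u|^p$.

Suppose that the hypothesis of Proposition 2.3 fails for every $N$, with $\delta=1/N$. Along a subsequence, we obtain $s^N\to s$ and $\frac1N$-minima $u_N$ of $H_{s^N,N}|_V$ violating (2.3). Test with $w+z_{s^N}-z_s+\omega_N\in V$, where $w$ is a bounded minimum of $H_s|_{X_s}$. This gives
$$\limsup_NH_{s^N,N}(u_N)\le\min_{X_s}H_s.$$

Put $v_N=u_N-z_{s^N}-\omega_N$. By (4.1), the first integrand is at least $C_p^{-1}|\nabla v_N|^p$ everywhere. For large $N$, it is at least $C_p^{-1}(N/2)^{p-2}|\nabla v_N|^2$ outside $\bigcup A_j$. Moreover $|L_j(u_N)|\le C\|\nabla v_N\|_{L^p}+1/N$. Hence $v_N$ is bounded in $W^{1,p}(\Omega)$, and $\nabla v_N\to0$ in $L^2$ outside $\bigcup A_j$.

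So a subsequence of $u_N-\omega_N$ converges weakly and a.e. to some $u\in X_s$. By weak lower semicontinuity and Fatou's lemma, $H_s(u)\le\liminf H_{s^N,N}(u_N)$. Thus $u$ minimizes $H_s|_{X_s}$, and satisfies (2.3) by Step 2. Since $u_N\to u$ in $L^1$, so does $u_N$, with parameter $s^N$, for large $N$. This contradiction completes the proof. △

**REMARK 4.1.** – Theorem 1.2 is false for $p=2$. Take $V=W^{1,2}(\Omega)$, $\beta=1$ and $F(\xi)=\varepsilon(\frac12\xi^2+\frac32\cos\xi)$, which is not even quasi-convex. We show that, for small $\varepsilon>0$, every $J_\alpha$ has at most three critical points and at most two global minima.

All equations below carry Neumann conditions. Let $-\Delta v+\varepsilon v=-\alpha$. Let $R$ be the operator which subtracts the mean and then applies $(-\Delta+\varepsilon)^{-1}$. It is bounded in $L^2$ and in $L^\infty$, uniformly for $\varepsilon\in(0,1]$. Write $u=v+t+w$, with $t\in\mathbf R$ and $\int w=0$. The Euler equation becomes
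$$w=\tfrac32\varepsilon R\sin(v+t+w),\qquad t=\frac3{2|\Omega|}\int_\Omega\sin(v+t+w).$$

By the contraction principle in both spaces, the first equation has a unique solution $w(t)$. It is smooth in $t$, and its derivatives of orders $0$ to $3$ are $O(\varepsilon)$ in $L^\infty$, uniformly in $\alpha$ and $t$. The second equation then reads $t=f(t)$, where $|f|\le3/2$ and $f(t)=\rho\sin(t+\theta)+O(\varepsilon)$ in $C^3$, for some $\rho\ge0$ and $\theta$.

Suppose that there are four roots; they lie in $[-\frac32,\frac32]$. By Rolle's theorem, $f'=1$ somewhere, so $\rho\ge1/2$. Also, $f''$ has two zeros in that interval, with a zero of $f'''$ between them. Since $3<\pi$, both zeros of $f''$ are within $O(\varepsilon)$ of the same zero of $\sin(t+\theta)$. But $f'''$ does not vanish there, a contradiction.

Finally, all global minima lie on the curve $t\mapsto v+t+w(t)$, along which $J_\alpha$ has derivative $\varepsilon|\Omega|(t-f(t))$. Three global minima would produce five roots.

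We end with the Neumann problem for which [6, Theorem 4.1] provides three weak solutions.

**THEOREM 4.1.** – *Let $f,g:\mathbf R\to\mathbf R$ be continuous, with primitives $F,G$. If $p\le n$, assume that $|f(\xi)|+|g(\xi)|\le C(1+|\xi|^{q-1})$ for some $q>1$ with $(n-p)q<np$. Let $G$ be strictly monotone, let $F/(|G|+1)\to+\infty$ as $|\xi|\to\infty$, and let $\beta\in L^\infty(\Omega)$ with $\inf\beta>0$. Assume one of the following:*

*$(1)$ $p\le n$, $g$ is not constant, and $\limsup_{|\xi|\to\infty}|G(\xi)|/|\xi|^p$ is $0$ or $+\infty$;*

*$(2)$ $n\ge2$, $p\ne2$, $g$ is constant, and $F$ is not convex.*

*Then, for every $k\in\mathbf N$ and every $Y\in\mathcal Y$, there is $\alpha\in Y$ such that the problem*
$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=\alpha(x)g(u)-\beta(x)f(u)\ \text{ in }\Omega,\qquad\frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega$$
*has at least $k$ weak solutions which are global minima of its energy.*

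PROOF. The energy is of class $C^1$ on $W^{1,p}(\Omega)$, so its global minima are weak solutions. In case $(1)$, apply Theorem 1.1 with $\varphi=\frac1p|\eta|^p+\beta F(\xi)$ and $\psi=-G$. In case $(2)$, the constant $g$ is not zero; apply Theorem 1.2 to the set $-gY\in\mathcal Y$. △
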